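\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cm}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Mv}{\boldsymbol{\mathcal{M}}}
\newcommand{\Rv}{\boldsymbol{\mathcal{R}}}
\newcommand{\Pv}{\boldsymbol{\mathcal{P}}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mean}[1]{\langle #1\rangle}
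\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\real}{Re}

\title{Undecidable gain bounds for quadratic output systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that there is a stable single-input linear system with rational matrices for which no algorithm decides, given a vector-valued rational output that is quadratic in the state, whether $\|y\|_{L_2}\le\|u\|_{L_4}^2$ holds for all inputs. With two inputs, the same is true for the bound $\|y\|_{L_2}\le\|u\|_{L_2}$ over inputs of amplitude at most one. Hence no effectively constructible matrix equations or inequalities characterize these bounds. The method extends to stable continuous-time linear systems with feedthrough and componentwise norms: for every rational $q\in(1,\infty)\setminus\{2\}$, it is undecidable whether the $L_q$ gain is at most one, with one input if $q<2$ and one output if $q>2$. For the gain $\sup\|y\|_{L_2}/\|u\|_{L_2}^2$ we leave decidability open, but prove that it is NP-hard to compute and not semialgebraic, already for one input and one quadratic output.
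\end{abstract}

\maketitle

\section{Introduction}

This paper concerns linear systems with quadratic outputs (LQO systems)
\begin{equation}\label{eq:lqo}
\Sigma\;\left\{\;\begin{aligned}
\dot x(t)&=\A x(t)+\B u(t),\qquad x(0)=0,\\
y(t)&=\Mv(x(t)\otimes x(t))+\Rv(x(t)\otimes u(t))+\Pv(u(t)\otimes u(t)),
\end{aligned}\right.
\end{equation}
where $\A$ is Hurwitz, $u(t)\in\R^m$, and $y(t)\in\R^p$. Three gains measure the $L_2$-norm of the output against the input:
\[
\gamma_2=\sup_{u\neq0}\frac{\|y\|_{L_2}}{\|u\|_{L_2}^2},\qquad
\gamma_4=\sup_{u\neq0}\frac{\|y\|_{L_2}}{\|u\|_{L_4}^2},\qquad
\gamma_\infty=\sup_{u\neq0}\frac{\|y\|_{L_2}}{\|u\|_{L_2}\|u\|_{L_\infty}}.
\]
The first is finite only if the quadratic throughput vanishes. The other two are always finite and satisfy $\gamma_\infty\le\gamma_4$. By homogeneity, $\gamma_\infty$ is the ordinary $L_2$ gain $\sup\|y\|_{L_2}/\|u\|_{L_2}$ over inputs of amplitude at most one.

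Gramian-based and interpolatory model reduction of LQO systems rests on bounds for the peak of the output \cite{BenGD,ReiGPG}. In search of a counterpart of the $\mathcal H_\infty$-norm, Hillebrecht \cite{Hil} derived computable upper bounds for all three gains above. For a linear output much more is available. The bounded real lemma expresses the statement that the $L_2$ gain is at most one as a matrix inequality \cite{ZhoDG}, and the gain can be computed exactly \cite{QuaRY}. We ask whether the bounds of \cite{Hil} can be refined into such an exact test, and we show that they cannot.

The question also touches linear systems. If $y=z^2$ for a linear output $z$, then $\gamma_4$ is the square of the $L_4$ gain of a linear system. Formulas for induced norms of linear systems are known for special exponents \cite{CheHBW} and for positive systems \cite{Ran}. For matrices, the induced $q$-norm is NP-hard to compute for rational $q\ne1,2$ \cite{HenO}, and so is the spectral norm of a tensor \cite{HilL}. These static problems are nevertheless decidable by Tarski's algorithm \cite{BasPR}. The classical undecidability results in systems theory use switched dynamics \cite{BloT} or nonlinear dynamics \cite{GraCB}. Here the dynamics are linear, time-invariant, and stable.

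Our results come in three stages. In the first stage, Theorem~\ref{thm:main} shows that $\gamma_4\le1$ is undecidable for one input and that $\gamma_\infty\le1$ is undecidable for two inputs. This holds with $\Rv=0$, $\Pv=0$, fixed rational $\A,\B$, and a fixed large number of outputs. The proof rests on an undecidable quartic integral inequality for one scalar function, which is constructed in Section~\ref{sec:ineq}. In the second stage, Theorem~\ref{thm:lti} transfers this inequality to the $L_q$ gain of linear systems with feedthrough and componentwise norms, for each rational $q\in(1,\infty)\setminus\{2\}$. The case $q=4$ covers LQO systems with a single output. In the third stage, we turn to $\gamma_2$, where our conclusions are weaker. It is transcendental for certain rational first-order systems (Theorem~\ref{thm:formula}), not semialgebraic (Corollary~\ref{cor:semialg}), and NP-hard for one input and one output (Theorem~\ref{thm:np}). An example and open questions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}. The undecidability results concern the exact, non-strict threshold and do not exclude numerical approximation.

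We use several known ideas. The encoding of Diophantine equations by sines is due to Richardson \cite{Ric}; see \cite{Lac} for the removal of $\pi$. Storage functions go back to \cite{Wil}, and rapidly switching inputs are standard in relaxed control \cite{War}. Hatami and Norine \cite{HatN} used Hilbert's tenth problem to exclude complete certificates for a different class of inequalities.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\|u\|_{L_q}^q=\int_0^\infty|u|^q\dd t$, $\partial=\mathrm d/\mathrm dt$, and $\mean{\cdot}$ for the mean of a periodic function. The letter $C$ denotes positive constants that may change from line to line. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, we can fix an integer polynomial $P$ such that
\[
\K=\{k\in\N: P(k,j_1,\dots,j_l)=0\text{ for some }j\in\Z^l\}
\]
is recursively enumerable but not decidable. Finitely many rational numbers that do not depend on $k$ can be built into a reduction from $\K$, so we only need to show that they exist.

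\section{Undecidability for outputs that are quadratic in the state}

Throughout this section $\Rv=0$ and $\Pv=0$, so that
\begin{equation}\label{eq:M}
\Sigma_{\Mv}\;\left\{\;\begin{aligned}
\dot x(t)&=\A x(t)+\B u(t),\\
y(t)&=\Mv(x(t)\otimes x(t)).
\end{aligned}\right.
\end{equation}

\begin{theorem}\label{thm:main}
For each $m\in\{1,2\}$ there are a rational Hurwitz matrix $\A$, a rational matrix $\B$ with $m$ columns, and a computable sequence of rational matrices $\Mv_k$ of one fixed size such that the systems \eqref{eq:M} satisfy
\[
\gamma_4(\Sigma_{\Mv_k})\le1\iff k\notin\K .
\]
For $m=2$, also $\gamma_\infty(\Sigma_{\Mv_k})\le1$ if and only if $k\notin\K$. In particular, both bounds are undecidable.
\end{theorem}

The proof uses two auxiliary results. Proposition~\ref{prop:ineq} provides the undecidable integral inequality, and Lemma~\ref{lem:periodic} allows us to refute gain bounds with periodic inputs.

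Let $f$ be a function whose derivative of order $n-1$ is locally absolutely continuous. Its \emph{jet} is the vector $(f,\dots,f^{(n-1)})$, which we write in the coordinates $\eta_j=4^{-j}(\partial+1)^{n-1-j}f$, $0\le j<n$. Then
\begin{equation}\label{eq:jet}
\dot\eta_0=-\eta_0+(\partial+1)^nf,\qquad \dot\eta_j=-\eta_j+\tfrac14\eta_{j-1}\quad(1\le j<n).
\end{equation}
A family of smooth periodic functions $f_\theta$, $1/\theta\in\N$, is \emph{slowly modulated with bandwidth $\Omega$} if
\[
f_\theta(t)=\sum_{\omega\in\Z,\,|\omega|\le\Omega}c_{\omega,\theta}(t)\e^{i\omega t},\qquad \sup_t|c_{\omega,\theta}^{(j)}(t)|=O(\theta^{2j})\quad\text{for each }j\ge0 .
\]
For a polynomial $G$ we have
\begin{equation}\label{eq:leibniz}
G(\partial)\bigl(c\,\e^{i\omega t}\bigr)=\e^{i\omega t}\sum_{j\ge0}\frac{G^{(j)}(i\omega)}{j!}\,c^{(j)} .
\end{equation}
Thus $G(\partial)$ preserves slow modulation, while squaring doubles the bandwidth.

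\begin{proposition}\label{prop:ineq}
There are integers $\Omega$ and $n\ge12\Omega+3$, a constant $C$, a locally Lipschitz function $S\colon\R^n\to[0,\infty)$ that is homogeneous of degree four, and a computable sequence of quartic forms $F_k$ on $\R^n$ with uniformly bounded rational coefficients, such that the following holds.
\begin{enumerate}
\item[(i)] If $k\notin\K$, then the jet $\eta$ of every real function satisfies, for almost every $t$,
\[
\ddt S(\eta)+\nu S(\eta)\le F_k(\eta)+C\nu^2|\eta|^4\qquad\text{for all }\nu\in\R .
\]
\item[(ii)] If $k\in\K$, then there are $c_k>0$ and a slowly modulated family of real functions $f_\theta$ with bandwidth $\Omega$ and mean zero whose jets satisfy $\mean{F_k(\eta)}\le-c_k\theta^6$ for small $\theta$.
\end{enumerate}
\end{proposition}

In particular, $\int F_k(\eta)\dd t\ge0$ holds for all $f\in C_c^\infty(\R)$ if and only if $k\notin\K$. The proof is given in Section~\ref{sec:ineq}. The parameter $\nu$ is needed only in Section~\ref{sec:lti}.

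\begin{lemma}\label{lem:periodic}
Let $\A$ be Hurwitz, $q\ge1$, and $\Psi(x,u)\ge0$ continuous. Suppose that a bounded periodic input $u$ and its periodic response $x$ satisfy $\mean{\Psi(x,u)}>\mean{|u|^q}$. Then, for large $T$, the input $u\chi_{[0,T]}$ and its response from $x(0)=0$ satisfy $\int_0^\infty\Psi\dd t>\|u\chi_{[0,T]}\|_{L_q}^q$.
\end{lemma}

\begin{proof}
The response to $u$ from zero converges to the periodic response. Hence the averages of $\Psi$ and $|u|^q$ over $[0,T]$ converge to the two means.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the integer polynomials
\[
W(s)=(s+1)^{n-1},\qquad D(s)=s^{\,n-12\Omega-3}\prod_{\omega=-2\Omega}^{2\Omega}(s-i\omega)^3 .
\]
For small $\varepsilon>0$, the polynomial $W+\varepsilon D$ has $n-1$ roots near $-1$ and one root asymptotic to $-1/\varepsilon$, so it is Hurwitz. Let $(\A,\B)$ realize
\[
(W+\varepsilon D)(\partial)f=u,\qquad f(t)\in\R^m,
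\]
with the jet $x=(\eta_0,\dots,\eta_{n-1})\in\R^{mn}$ of $f$ as the state. Put $w=\eta_0=W(\partial)f$, $x'=(\eta_1,\dots,\eta_{n-1})$, and $V=\frac14|x'|^4$. Since $D-sW$ has degree less than $n$, there is a rational linear map $\ell$, independent of $\varepsilon$, with
\[
e:=u-w=\varepsilon D(\partial)f=\varepsilon(\dot w+\ell(x)).
\]

By \eqref{eq:jet},
\[
|w|^4-\dot V=\tfrac12|x|^4+\tfrac12\bigl(|w|^2-|x'|^2\bigr)^2-\tfrac14|x'|^2\sum_{j\ge1}\eta_j^\T\eta_{j-1}.
\]
The last term is $\frac14$ times a product of two quadratic forms of norm at most one. So the right-hand side equals $(x\otimes x)^\T\Gamma(x\otimes x)$ with a rational matrix $\Gamma\succeq\frac14\mathbf I$. Evaluate $F_k$ on the jet of the first component of $f$, and set
\[
\Psi_k(x)=|w|^4-\dot V+4\varepsilon|w|^2w^\T\ell(x)-\varepsilon F_k .
\]
The coefficients of $F_k$ are bounded. We can therefore fix one rational $\varepsilon>0$ such that every $\Psi_k$ has a computable, rational, positive definite Gram matrix $\Gamma_k$. An $LDL^\T$ factorization and Lagrange's four-square theorem give a rational $\Mv_k$ with $4(mn)^2$ rows and $\Mv_k^\T\Mv_k=\Gamma_k$. The output then satisfies $|y|^2=\Psi_k(x)$, and hence
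\begin{equation}\label{eq:identity}
|u|^4-|y|^2=\beta+\varepsilon F_k+\ddt\bigl(V+\varepsilon|w|^4\bigr),\qquad \beta=|w+e|^4-|w|^4-4|w|^2w^\T e .
\end{equation}
By convexity and Taylor's formula, $0\le\beta\le C(|w|^2+|e|^2)|e|^2$.

Let $k\notin\K$. Proposition~\ref{prop:ineq}(i) with $\nu=0$ gives $\int_0^TF_k\dd t\ge0$ for all $T$. Integrating \eqref{eq:identity} yields $\gamma_\infty\le\gamma_4\le1$.

Let $k\in\K$, and put $u_1=(W+\varepsilon D)(\partial)f_\theta$. By \eqref{eq:leibniz}, $D(\partial)$ maps every slowly modulated family with bandwidth $2\Omega$ to $O(\theta^6)$. For $m=1$ and $u=u_1$, this gives $e=O(\theta^6)$ and $\beta=O(\theta^{12})$ along the periodic response. For $m=2$, let $R=\theta^{-2}$ and choose the second input as
\[
u_2=\sqrt{R^2-u_1^2}=R-\frac{u_1^2}{2R}+O(R^{-3}).
\]
The transfer function from $u$ to $e$ is $\varepsilon D/(W+\varepsilon D)$, which is stable and proper. It annihilates the constant $R$ and maps the other two terms to $O(\theta^6)$. Thus $e=O(\theta^6)$ and $\beta=O(R^2\theta^{12})=O(\theta^8)$. In both cases \eqref{eq:identity} gives
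\[
\mean{|u|^4-|y|^2}\le-\varepsilon c_k\theta^6+O(\theta^8)<0
\]
for small $\theta$, and Lemma~\ref{lem:periodic} shows that $\gamma_4>1$. For $m=2$, the violating input has constant norm $R$ on its support. Its $L_4$-norm therefore satisfies $\|u\|_{L_4}^2=\|u\|_{L_2}\|u\|_{L_\infty}$, and $\gamma_\infty>1$ as well.
\end{proof}

\begin{remark}
Solvability of finitely many rational polynomial equations and inequalities is decidable \cite{BasPR}. Hence no effectively constructed system of Sylvester equations, Riccati equations, or matrix inequalities is equivalent to $\gamma_4\le1$ or to $\gamma_\infty\le1$. Moreover, $\N\setminus\K$ is not recursively enumerable. So every computable hierarchy of such sufficient conditions misses, at all of its levels, some system that satisfies the bound. For example, some rational system \eqref{eq:M} has $\gamma_4\le1$ but no polynomial storage function of any degree for the supply rate $|u|^4-|y|^2$.
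\end{remark}

\section{Construction of the integral inequality}\label{sec:ineq}

We prove Proposition~\ref{prop:ineq} with two lemmas. Lemma~\ref{lem:sine} turns membership in $\K$ into a reachability question for a bilinear system. Lemma~\ref{lem:multiplex} stores all variables of this system, together with their products, in the amplitudes of one scalar function at different frequencies.

\begin{lemma}\label{lem:sine}
There are a smooth map $Z\colon\R^{l+1}\to\R^N$ with $Z(0)\in\Z^N$, integer matrices $\mathbf N_0,\dots,\mathbf N_l$ with $\partial Z/\partial\tau_j=\mathbf N_jZ$, a vector $a\in\Z^N$ with $a^\T Z\equiv1$, and computable vectors $b_k\in\Q^N$ with the following property. If $k\notin\K$, then $b_k^\T Z\ge1$ everywhere. If $k\in\K$, then $|b_k^\T Z(\tau^*)|<\frac12$ for some $\tau^*$.
\end{lemma}

\begin{proof}
Let $d\ge1$ be the degree of $P$, and put $P_k(\tau)=\tau_0^dP(k,\tau_1/\tau_0,\dots,\tau_l/\tau_0)$. Compute an integer $L_k\ge2$ such that $|\nabla P_k(\tau')|\le\frac14L_k(1+|\tau|^2)^{d/2}$ whenever $|\tau'-\tau|\le1$. Define
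\[
\Phi_k(\tau)=4P_k(\tau)^2+L_k^2(1+|\tau|^2)^d\sum_{j=0}^l\sin^2\tau_j+(\tau_0-3)^2 .
\]
If $P(k,j)=0$, then $\Phi_k(\pi,\pi j)=(\pi-3)^2<\frac12$. Conversely, let $\Phi_k(\tau)<1$ and let $\tau'$ be a nearest point of $\pi\Z^{l+1}$. Since $2<\tau_0<4$, we have $\tau'=(\pi,\pi j)$ with $j\in\Z^l$. Also $|\tau'-\tau|\le2L_k^{-1}(1+|\tau|^2)^{-d/2}\le1$. Hence
\[
\pi^d|P(k,j)|=|P_k(\tau')|\le|P_k(\tau)|+\tfrac12<1,
\]
so $k\in\K$. Finally, let $Z$ list the functions $\tau^\alpha$, $\tau^\alpha\cos2\tau_j$, and $\tau^\alpha\sin2\tau_j$ with $|\alpha|\le2d$. Their integer span is closed under differentiation, and their rational span contains $1$ and $\Phi_k$.
\end{proof}

Write $\mathbf N_v=\sum_jv_j\mathbf N_j$, and let $\delta(X)$ be the distance from $X\in\R^N$ to the cone $\{cZ(\tau):c\in\R,\ \tau\in\R^{l+1}\}$. The function $\delta$ is $1$-Lipschitz and absolutely homogeneous. Because $\e^{t\mathbf N_v}Z(\tau)=Z(\tau+tv)$, we have
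\begin{equation}\label{eq:dist}
\delta(\e^{t\mathbf N_v}X)\le\e^{t\|\mathbf N_v\|}\delta(X)\quad(t\ge0),\qquad \delta(X)\le|X-(a^\T X)Z(0)| .
\end{equation}
For the variables $\zeta=(\theta,X,v,\sigma,\varrho)\in\R^J$, where $\theta,\sigma,\varrho$ are scalars, we will penalize violations of
\begin{equation}\label{eq:machine}
\dot\theta=0,\qquad \dot X=\theta^2\bigl(\mathbf N_v+\lambda(2\sigma-1)\bigr)X,\qquad \sigma\bigl(X-(a^\T X)Z(0)\bigr)=0 .
\end{equation}
Here $\theta^2$ is a speed, $v$ steers $X$ along the cone, and the damping $\lambda$ removes errors. The variable $\sigma$ restores the amplitude, but only on the line through $Z(0)$. The variable $\varrho$ will select the times at which $b_k^\T X$ is tested.

Let $\mathcal I$ consist of the multi-indices $\alpha\in\N_0^J$ with $|\alpha|\le5$ and one further symbol $*$. Put $L=\#\mathcal I$, and fix an integer $\lambda$ with $\lambda\ge\|\mathbf N_v\|+2$ for all $v\in[-2,4L]^{l+1}$. The frequencies
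\[
\omega_\alpha=1+\sum_{j=1}^J6^j\alpha_j,\qquad\omega_*=2
\]
are distinct and satisfy $\omega_0+\omega_{\alpha+\beta}=\omega_\alpha+\omega_\beta$. Let $\Omega$ be the largest of them. By Hermite interpolation, choose $G_\alpha\in\Q(i)[s]$, $\alpha\in\mathcal I$, such that $G_\alpha(0)=0$, $G_\alpha-1$ vanishes to order four at $i\omega_\alpha$, and $G_\alpha$ vanishes to order four at all other points $\pm i\omega_\beta$. Take $n\ge12\Omega+3$ with $n\ge\deg G_\alpha+2$ for all $\alpha$.

For a real function $f$, define
\[
g_\alpha=G_\alpha(\partial)f,\qquad\mu_\alpha=|g_\alpha|^2,\qquad\bar\mu=\frac1L\sum_{\alpha\in\mathcal I}\mu_\alpha .
\]
The $\mu_\alpha$ and their time derivatives are rational quadratic forms in the jet of $f$. Where $\bar\mu>0$, we set $r_j=\mu_{e_j}/\bar\mu$ and $\zeta_j=4r_j-2$, with $e_j$ the unit multi-indices. Thus $\zeta$ lies in the fixed box $[-2,4L]^J$, and $\bar\mu\zeta$ is a vector of quadratic forms. For a polynomial $h(\zeta)=\sum_{|\alpha|\le5}h_\alpha r^\alpha$ we put $[h]=\sum_{|\alpha|\le5}h_\alpha\mu_\alpha$. Finally, let
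\[
Q_0=(\ddt\bar\mu)^2+(\mu_0-\bar\mu)^2+\sum_{|\alpha+\beta|\le5}|g_0g_{\alpha+\beta}-g_\alpha g_\beta|^2 .
\]

\begin{lemma}\label{lem:multiplex}
For each polynomial $h$ of degree at most five there is a constant $C_h$ such that $|[h]-\bar\mu\,h(\zeta)|\le C_h\sqrt{Q_0}$ wherever $\bar\mu>0$.
\end{lemma}

\begin{proof}
Put $\hat\mu_\alpha=\mu_\alpha/\bar\mu\in[0,L]$ and $\kappa=\sqrt{Q_0}/\bar\mu$. Then $|\hat\mu_0-1|\le\kappa$ and $|\hat\mu_0\hat\mu_{\alpha+\beta}-\hat\mu_\alpha\hat\mu_\beta|\le2L\kappa$. Hence $|\hat\mu_{\alpha+e_j}-r_j\hat\mu_\alpha|\le3L\kappa$. Induction on $|\alpha|$ gives $|\hat\mu_\alpha-r^\alpha|\le C\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ineq}]
Define the quartic form
\begin{align*}
Q=Q_0&+\bigl|\ddt(\bar\mu\theta)\bigr|^2+\bigl|\ddt(\bar\mu X)-\bigl[\theta^2(\mathbf N_v+\lambda(2\sigma-1))X\bigr]\bigr|^2\\
&+\bigl|\bigl[\sigma(X-(a^\T X)Z(0))\bigr]\bigr|^2
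\end{align*}
and the vector of quadratic forms $Y=[\theta^3\varrho X]$. With a computable integer $M_k\ge|a|+|b_k|$, set
\[
F_k=\Lambda Q+M_k^{-2}\bigl(2(b_k^\T Y)^2-(a^\T Y)^2\bigr).
\]
The integer $\Lambda$ is chosen below and does not depend on $k$. Hence the coefficients of $F_k$ are rational and uniformly bounded.

(i) All constants in this part are independent of $k$. Let $S_0=\bar\mu^2\theta^4\delta(X)^2$, and let $S_0=0$ where $\bar\mu=0$. As a function of $\mu\ge0$, it is homogeneous of degree two and Lipschitz on $\{\bar\mu=1\}$. So it is a locally Lipschitz function of the jet, homogeneous of degree four. At almost every time with $\bar\mu=0$, we have $S_0=\dot S_0=F_k=0$.

Now let $\bar\mu>0$, and put $\kappa=\sqrt Q/\bar\mu$ and $\delta=\delta(X)$. Then $|\ddt\bar\mu|\le\kappa\bar\mu$. By Lemma~\ref{lem:multiplex} and the boundedness of $\zeta$, the three equations \eqref{eq:machine} hold up to errors of size $C\kappa$. With \eqref{eq:dist} we obtain $|\sigma|\delta\le C\kappa$ and, almost everywhere,
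\[
\dot\delta\le\theta^2\bigl(\|\mathbf N_v\|-\lambda+2\lambda\sigma\bigr)\delta+C\kappa\le-2\theta^2\delta+C\kappa .
\]
Since $\theta$ and $\delta$ are bounded, the product rule and Young's inequality give
\begin{equation}\label{eq:decay}
\begin{aligned}
\dot S_0+\nu S_0&\le\bar\mu^2\bigl(-4\theta^6\delta^2+C(\kappa+|\nu|)|\theta|^3\delta\bigr)\\
&\le-\bar\mu^2\theta^6\delta^2+C_1(Q+\nu^2\bar\mu^2).
\end{aligned}
\end{equation}
If $k\notin\K$, then $|a^\T X'|\le|b_k^\T X'|$ for every $X'$ in the cone. Hence $|a^\T Y|\le|b_k^\T Y|+M_k\delta(Y)$. Lemma~\ref{lem:multiplex} gives $\delta(Y)\le C\bar\mu|\theta|^3\delta+C\sqrt Q$, and therefore
\[
F_k\ge\Lambda Q-2\delta(Y)^2\ge(\Lambda-C_2)Q-C_2\bar\mu^2\theta^6\delta^2 .
\]
Take $S=C_2S_0$ and $\Lambda\ge C_2(1+C_1)$. Then (i) follows from \eqref{eq:decay} and $\bar\mu\le C|\eta|^2$.

(ii) Let $k\in\K$. For a large integer $T$, choose a smooth $2\pi T$-periodic curve $\tau(s)$ with $|\tau'|\le1$ that passes through $\tau^*$ and vanishes on an interval longer than half a period. Choose a smooth periodic $\sigma$ with values in $[0,1]$ and mean $\frac12$, supported where $\tau=0$. Then $c'=\lambda(2\sigma-1)c$ has a positive periodic solution, which we scale so that $X=cZ(\tau)$ satisfies $|X|\le1$. Put $v=\tau'$. Let $\varrho\not\equiv0$ be smooth and periodic with values in $[0,1]$, supported where $|b_k^\T Z(\tau)|<\frac12$. For every $\theta\in(0,1]$, the curve
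\[
\bar\zeta(t)=\bigl(\theta,(X,v,\sigma,\varrho)(\theta^2t)\bigr)\in[-1,1]^J
\]
solves \eqref{eq:machine}. With $\bar r_j=(\bar\zeta_j+2)/4\in[\frac14,\frac34]$, define
\[
c_\alpha=\sqrt{\bar r^{\,\alpha}},\qquad c_*=\Bigl(L-\sum_{|\alpha|\le5}c_\alpha^2\Bigr)^{1/2}\ge1,\qquad f_\theta=2\sum_{\alpha\in\mathcal I}c_\alpha\cos\omega_\alpha t .
\]
For $1/\theta\in\N$ these functions are periodic and slowly modulated. We subtract their means, which does not change $g_\alpha$ because $G_\alpha(0)=0$. By \eqref{eq:leibniz}, $g_\alpha=c_\alpha\e^{i\omega_\alpha t}+O(\theta^8)$ in the $C^1$-norm. Without this error we would have $\bar\mu=1$, $\zeta=\bar\zeta$, $[h]=h(\bar\zeta)$, and $Q=0$. Therefore
\[
\mean{F_k}=M_k^{-2}\theta^6\bigl\langle\varrho^2c^2\bigl(2(b_k^\T Z(\tau))^2-1\bigr)\bigr\rangle+O(\theta^8).
\]
The mean on the right is negative and independent of $\theta$.
\end{proof}

\section{Single outputs and $L_q$ gains of linear systems}\label{sec:lti}

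We now consider $\dot x=\A x+\B u$, $x(0)=0$, with the linear output $z=\Cm x+\D u$. We use the componentwise $L_q$-norm, as for instance in \cite{Ebi}. The $L_q$ gain is then at most one if and only if
\begin{equation}\label{eq:Lq}
\sum_j\|z_j\|_{L_q}^q\le\sum_j\|u_j\|_{L_q}^q\qquad\text{for all }u\in L_q .
\end{equation}

\begin{theorem}\label{thm:lti}
Let $q\in(1,\infty)\setminus\{2\}$ be rational. No algorithm decides \eqref{eq:Lq} for rational $(\A,\B,\Cm,\D)$ with $\A$ Hurwitz. This remains true for suitable fixed dimensions, with a single input if $q<2$ and with a single output if $q>2$.
\end{theorem}

For $q=4$, this says that $\|y\|_{L_2}^2\le\sum_j\|u_j\|_{L_4}^4$ is undecidable for systems \eqref{eq:lqo} with the single output $y=(\Cm x+\D u)^2$.

For $q<2$, the form $F_k$ cannot be written exactly in terms of $q$-th powers. We realize it instead as a Taylor coefficient at an extremal regime, in which a state $\xi$ is nearly constant and $v=u-\xi$ switches rapidly between two values $a_\pm\xi$. Lemma~\ref{lem:span} lets us prescribe Taylor coefficients, and Lemma~\ref{lem:wells} provides the regime. Both are proved in Appendix~\ref{app}.

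Let $q\in(1,2)$ be rational. We use the variables $(\xi,\eta,v)\in\R\times\R^n\times\R$ and the points $P_\pm=(1,0,a_\pm)$, where $a_-<0<a_+$. For a function $\phi$, let $T_j\phi$ be the pair of Taylor polynomials of degree $j$ of $\phi(1,\cdot,\cdot)$ at $P_+$ and $P_-$. For rational $a_\pm$, call a rational linear form $\ell$ \emph{admissible} if both numbers $|\ell(P_\pm)|^q$ are rational and nonzero. Then $T_j|\ell|^q$ has rational coefficients.

\begin{lemma}\label{lem:span}
For all $n,j\ge0$, the pairs $T_j|\ell|^q$ with $\ell(P_\pm)\ne0$ span all pairs of polynomials of degree at most $j$. If $a_\pm$ are rational, then the admissible forms are dense, and their pairs span all rational pairs over $\Q$.
\end{lemma}

\begin{lemma}\label{lem:wells}
There are rational numbers $a_-<0<a_+$ and $c_0$, a finite set $\mathcal L_0$ of admissible forms in $(\xi,v)$, and rational weights $w_\ell>0$ such that, with $\Psi^0=\sum_{\ell\in\mathcal L_0}w_\ell|\ell|^q$, the function
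\[
h(\xi,v)=|\xi+v|^q-\Psi^0(\xi,v)-c_0\sgn(\xi)|\xi|^{q-1}v
\]
has the following properties.
\begin{enumerate}
\item[(a)] $h\ge0$, with equality exactly on the lines $v=a_\pm\xi$.
\item[(b)] The form $\xi+v$ is admissible, and $\partial_v^2h(1,a_\pm)>0$.
\item[(c)] The values and $v$-derivatives of $|\ell|^q$ at $P_\pm$, for $\ell\in\mathcal L_0$, span $\Q^4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
By time invariance, the gains on $[0,\infty)$ and on $\R$ agree. By duality and time reversal, the $L_q$ gain of a system equals the $L_{q/(q-1)}$ gain of its transpose. It therefore suffices to treat $1<q<2$ with one input.

Write \eqref{eq:jet} as $\dot\eta=\A_0\eta+\mathbf e_0(\partial+1)^nf$, and note that $\eta^\T\A_0\eta\le-\frac34|\eta|^2$. For a small rational $\varepsilon>0$, consider the stable system
\begin{equation}\label{eq:carrier}
\dot\xi=\varepsilon v,\qquad\dot\eta=\A_0\eta+\varepsilon\mathbf e_0v,\qquad v=u-\xi .
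\end{equation}
Along every trajectory, $\eta$ is the jet of $f=4^{n-1}\eta_{n-1}$. In Steps 1 to 3, all constants are independent of $k$ and $\varepsilon$.

\emph{Step 1: a penalty of order six.} By Lemma~\ref{lem:span}, there is a finite set $\mathcal L$ of admissible forms whose pairs $T_5|\ell|^q$ span all rational pairs. We enlarge $\mathcal L$ so that it is invariant under $\eta\mapsto-\eta$ and under $v\mapsto(a_++a_-)\xi-v$. The second map exchanges $P_+$ and $P_-$, so both preserve admissibility. By Lemma~\ref{lem:wells}(c), there are rational numbers $w_\ell'$ such that
\[
\psi=\sum_{\ell\in\mathcal L}|\ell|^q-\sum_{\ell\in\mathcal L_0}w'_\ell|\ell|^q
\]
satisfies $\psi=\partial_v\psi=0$ at $P_\pm$. By the symmetries, $\bar\psi(\xi,\eta)=\psi(\xi,\eta,a_\pm\xi)$ does not depend on the sign and is even in $\eta$. It vanishes at $\eta=0$.

Put $\rho=|(\xi,\eta)|$, $\Pi=\rho^{q-6}|\eta|^6$, and $\mathcal AV=\nabla_\eta V^\T\A_0\eta$. Differentiation gives
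\[
\mathcal A\Pi=\bigl(6+(q-6)|\eta|^2/\rho^2\bigr)\rho^{q-6}|\eta|^4\,\eta^\T\A_0\eta\le-\tfrac34\Pi .
\]
Since $\A_0$ is Hurwitz, $\mathcal A$ is invertible on the forms in $\eta$ of each positive degree. We can thus choose, one after the other, rational forms $V_2(\eta)$ and $V_4(\eta)$ of degrees two and four such that
\[
V=\rho^{q-2}V_2+\rho^{q-4}V_4+K\Pi
\]
satisfies $\bar\psi+\mathcal AV=O(|\eta|^6)$ at $\xi=1$. These functions are continuous, even, and homogeneous of degree $q$. For a sufficiently large integer $K$, we therefore have everywhere
\begin{equation}\label{eq:six}
-C\Pi\le\bar g:=\bar\psi+\mathcal AV\le-\Pi .
\end{equation}
The function $V$ is $C^1$ because $q>1$. Along \eqref{eq:carrier}, $\dot V=\mathcal AV+\varepsilon vV'$ with $V'=\partial_\xi V+\partial_{\eta_0}V$. We put $g=\psi+\mathcal AV$.

\emph{Step 2: the output.} Near each of the points $P_\pm$ in the hyperplane $\xi=1$, let $w=v-a_\pm$ and write
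\[
h=w^2h_1(w),\qquad g=\bar g+wg_1(\eta,w).
\]
The functions $h_1,g_1$ are analytic with rational Taylor coefficients, $h_1(0)>0$, and $g_1(0,0)=0$. Let $\hat\rho=|(\xi-\eta_0,\eta)|$ and $\hat F_k=\hat\rho^{\,q-4}F_k(\eta)$. Choose a rational combination $\phi_k$ of the functions $|\ell|^q$, $\ell\in\mathcal L$, that depends affinely on $F_k$ and satisfies
\[
T_5\phi_k=-T_5\Bigl(vV'+\frac{g_1^2}{4h_1}+\hat F_k\Bigr).
\]
Its coefficients are computable and bounded in $k$. For small $\varepsilon$, the function
\[
\Psi_k=\Psi^0+\varepsilon\psi+\varepsilon^2\phi_k
\]
is thus a combination of the $|\ell|^q$, $\ell\in\mathcal L_0\cup\mathcal L$, with positive rational weights.

Write $q=q_1/q_2$ with positive integers $q_1,q_2$. By the Hilbert--Waring theorem \cite{Nat}, every positive integer is a sum of a bounded number of $q_1$-th powers of nonnegative integers. Clearing denominators extends this to positive rationals. Since $t^{q_1}=(t^{q_2})^q$, we obtain $\Psi_k=\sum_j|z_j|^q$ for a computable rational linear output $z$ of fixed dimension.

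Along \eqref{eq:carrier} we have
\begin{equation}\label{eq:Delta}
|u|^q-\Psi_k-\ddt\Bigl(\frac{c_0}{\varepsilon q}|\xi|^q+\varepsilon V\Bigr)=\Delta_k:=h-\varepsilon g-\varepsilon^2(vV'+\phi_k).
\end{equation}
Fix a small neighborhood $\mathcal U$ of $\{P_+,P_-\}$ in $\{\xi=1\}$, and put $\tilde w=w-\varepsilon g_1/(2h_1)$. Since $g_1(0,0)=0$, we have $|w|\le2|\tilde w|+|\eta|$ on $\mathcal U$ for small $\varepsilon$. Completing the square gives
\begin{equation}\label{eq:local}
\Delta_k=h_1\tilde w^2-\varepsilon\bar g+\varepsilon^2\hat F_k+O\bigl(\varepsilon^2(|\eta|^6+\tilde w^6)\bigr)\qquad\text{on }\mathcal U .
\end{equation}

\emph{Step 3: the case $k\notin\K$.} The function $\hat S=\hat\rho^{\,q-4}S(\eta)$, extended by zero at the origin, is locally Lipschitz. Where $\hat\rho>0$, we have $\ddt\hat S=\hat\rho^{\,q-4}(\dot S+\nu S)$. Because $\ddt(\xi-\eta_0)=\eta_0$, the coefficient is
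\[
\nu=\frac{q-4}{\hat\rho^2}\bigl((\xi-\eta_0)\eta_0+\eta^\T\A_0\eta+\varepsilon\eta_0v\bigr),\qquad|\nu|\le C\,\frac{|\eta|(\hat\rho+|v|)}{\hat\rho^2}.
\]
We apply Proposition~\ref{prop:ineq}(i) once with this $\nu$ and once with $0$, and use $S\le C|\eta|^4$. This gives, almost everywhere,
\[
\ddt\hat S\le E_k:=\hat F_k+C\hat\rho^{\,q-4}|\eta|^4\min\{\nu^2,|\nu|\},
\]
where $E_k=0$ if $\hat\rho=0$.

We claim that $\Delta_k\ge\varepsilon^2E_k$ everywhere if $\varepsilon$ is small. Both sides are even and homogeneous of degree $q$. On $\mathcal U$ we have $E_k\le\hat F_k+C|\eta|^6$, so the claim follows there from \eqref{eq:six} and \eqref{eq:local}. It remains to consider the compact part of the unit sphere outside the open double cone over $\mathcal U$. On this set $h\ge0$. At its zeros $v=a_\pm\xi$ and $\eta\ne0$, so that $g=\bar g<0$. By compactness, $h-\varepsilon g\ge\varepsilon/C$ for small $\varepsilon$. The other terms of $\Delta_k$ are $O(\varepsilon^2)$, and $E_k\le C(\hat\rho^{\,q}+|v|\hat\rho^{\,q-1})\le C$. This proves the claim.

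We now fix $\varepsilon$, also so small that $\partial_w\tilde w\neq0$ at $P_\pm$. For $u\in L_q$ the state tends to zero. Integrating \eqref{eq:Delta} and using $\Delta_k\ge\varepsilon^2\ddt\hat S$ yields \eqref{eq:Lq}.

\emph{Step 4: the case $k\in\K$.} Fix a periodic function $f_\theta$ of mean zero whose jet $\bar\eta$ satisfies $\mean{F_k(\bar\eta)}<0$. The function $\bar v=\varepsilon^{-1}(\partial+1)^nf_\theta$ has mean zero, so $\varepsilon\bar v$ has a periodic primitive $\bar\xi$. For every $s>0$,
\[
(\xi,\eta,v)=(1+s\bar\xi,\ s\bar\eta,\ s\bar v)
\]
is a periodic solution of \eqref{eq:carrier}. By the implicit function theorem, $\tilde w=0$ has solutions $w=w_\pm(\eta)=O(|\eta|)$ near $P_\pm$. Put $v_\pm=\xi(a_\pm+w_\pm(\eta/\xi))$. By \eqref{eq:six}, \eqref{eq:local}, and homogeneity,
\[
\Delta_k(\xi,\eta,v_\pm)=\varepsilon^2s^4F_k(\bar\eta)+O(s^5).
\]
Fix $s$ so small that $v_-<s\bar v<v_+$ and $\mean{\max_\pm\Delta_k(\xi,\eta,v_\pm)}<0$.

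Rapid switching yields functions $v^{(j)}(t)\in\{v_-(t),v_+(t)\}$ of the same period that converge weak-$*$ to $s\bar v$. The periodic responses to the inputs $u^{(j)}=\xi+v^{(j)}$ converge uniformly to $(\xi,\eta)$. Since $\Delta_k$ is continuous, its mean along these responses is negative for large $j$. By \eqref{eq:Delta} and Lemma~\ref{lem:periodic}, the bound \eqref{eq:Lq} fails.
\end{proof}

\section{The $L_2$-$L_2$ gain}

The violating inputs above are long periodic signals. These say nothing about $\gamma_2$, because $\|u\|_{L_2}^4$ grows quadratically with their duration. We exclude an exact algebraic test for $\gamma_2$ by computing it for the family
\begin{equation}\label{eq:scalar}
\dot x=-x+u,\qquad y=(1-r)x^2+rxu,\qquad0\le r<1 .
\end{equation}

\begin{theorem}\label{thm:formula}
The system \eqref{eq:scalar} has $\gamma_2^{-2}=16/3$ for $r=0$, and
\[
\gamma_2^{-2}=\frac{2(1+r^2)}{r^2}-\frac{(1-r^2)^2}{r^3}\log\frac{1+r}{1-r}\qquad\text{for }0<r<1 .
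\]
In particular, $\gamma_2$ is transcendental for every rational $r\in(0,1)$.
\end{theorem}

The case $r=0$ is a classical inequality of Sz.-Nagy \cite{Nag}.

\begin{proof}
We have $\|u\|_{L_2}^2=\int(\dot x^2+x^2)\dd t$ and $\|y\|_{L_2}^2=\int(r^2x^2\dot x^2+x^4)\dd t$. By translation and density, we may maximize over $x\in H^1(\R)$, and by scaling we may assume $\max|x|=1$. Put $U(s)=(1-s)(1-r^2s)$ and $I=\int_0^1\sqrt U\dd s$. Then
\[
\|u\|_{L_2}^2-\|y\|_{L_2}^2=\int\bigl((1-r^2x^2)\dot x^2+(1-x^2)x^2\bigr)\dd t\ge\int2|x\dot x|\sqrt{U(x^2)}\dd t\ge2I .
\]
Hence $\|y\|_{L_2}^2\le\|u\|_{L_2}^2-2I\le\|u\|_{L_2}^4/(8I)$.

Equality in the display holds for the even function that decreases from $x(0)=1$ to zero according to $\dot x^2=x^2(1-x^2)/(1-r^2x^2)$. For this function,
\[
\|u\|_{L_2}^2=\int_0^1\frac{2-(1+r^2)s}{\sqrt U}\dd s=\int_0^1\Bigl(4\sqrt U-\bigl(2s\sqrt U\bigr)'\Bigr)\dd s=4I,
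\]
so the last estimate is an equality as well. Thus $\gamma_2^{-2}=8I$, and evaluating $I$ gives the formula. By the Hermite--Lindemann theorem, the logarithm of a rational number greater than one is transcendental.
\end{proof}

\begin{corollary}\label{cor:semialg}
Among the stable systems \eqref{eq:M} with two states, one input, and one output, neither $\{\gamma_2\le1\}$ nor $\{\gamma_2<1\}$ is a semialgebraic set of matrices. In particular, neither is described by the solvability of a fixed finite system of matrix equations and inequalities that are polynomial in the data and the unknowns.
\end{corollary}

\begin{proof}
Otherwise, by scaling $\Mv$, the gain would be a semialgebraic function. Consider
\[
\dot x_1=-x_1+x_2,\qquad\dot x_2=\lambda(u-x_2),\qquad y=(1-r)x_1^2+rx_1x_2 .
\]
Here $\|x_2\|_{L_2}\le\|u\|_{L_2}$, and $x_2\to u$ in $L_2$ as $\lambda\to\infty$. So the supremum of the gain over $\lambda>0$ is the gain of \eqref{eq:scalar}. By the Tarski--Seidenberg theorem \cite{BasPR}, it would be semialgebraic in $r$. This is impossible, because $\log\frac{1+r}{1-r}$ is not an algebraic function on any interval. The last claim holds because projections of semialgebraic sets are semialgebraic.
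\end{proof}

The next result adapts the clique reduction for tensor norms \cite{HilL}. Each edge of a graph is placed on its own anti-diagonal of the bivariate transfer function.

\begin{theorem}\label{thm:np}
Deciding $\gamma_2>1$ is NP-hard for stable rational systems \eqref{eq:M} with one input and one output.
\end{theorem}

\begin{proof}
Take a graph with vertices $1,\dots,d$, edge set $E$, and clique number $\kappa$. For $\omega_j=j+2dj^2$, the sums $\omega_j+\omega_l$ with $j<l$ are distinct. For an integer $N$, consider the real form of
\[
\dot z_j=(iN\omega_j-1)z_j+u,\qquad y=\sum_{\{j,l\}\in E}\real(z_jz_l).
\]
We work on the whole time axis with $\|u\|_{L_2}=1$. Let $u_j$ be the part of $u$ with frequencies within $N/4$ of $N\omega_j$. Since $u$ is real, $\sum_j\|u_j\|_{L_2}^2\le\frac12$. Let $z_j^0$ be the response of the $j$-th equation to $u_j$, and let $y^0$ be the corresponding output. Then $\|z_j-z_j^0\|_{L_2}\le4/N$ and $|z_j|,|z_j^0|\le1$, so $\|y-y^0\|_{L_2}\le4d^2/N$.

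The products $z_j^0z_l^0$ have disjoint spectra in $(0,\infty)$. The Motzkin--Straus inequality \cite{MotS} states that $\sum_Es_js_l\le\frac12(1-\frac1\kappa)(\sum_js_j)^2$ for $s\ge0$. Moreover, the squared $H^1$-norm of $|z^0|$ is at most $\sum_j\|u_j\|_{L_2}^2$. With the case $r=0$ of Theorem~\ref{thm:formula}, we obtain
\[
\|y^0\|_{L_2}^2=\frac12\sum_E\int|z_j^0|^2|z_l^0|^2\dd t\le\frac14\Bigl(1-\frac1\kappa\Bigr)\int|z^0|^4\dd t\le\frac3{256}\Bigl(1-\frac1\kappa\Bigr).
\]
This is attained up to $O(1/N)$. To see it, let $\e^{-iN\omega_jt}z_j^0$ be a common multiple of the truncation of $\operatorname{sech}t$ to frequencies in $(-N/4,N/4)$ for $j$ in a maximum clique, let the other $z_j^0$ vanish, and take $u=2\real\sum_ju_j$. Hence
\[
\gamma_2=\tfrac1{16}\sqrt{3(1-1/\kappa)}+O(d^2/N).
\]
The main terms for different $\kappa\le d$ differ by at least a constant times $d^{-2}$. If $N$ is a large fixed multiple of $d^4$, a rational threshold therefore separates any two consecutive clique numbers. This threshold can be absorbed into $\Mv$.
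\end{proof}

\section{Example}\label{sec:example}

For the system \eqref{eq:scalar}, the upper bound of \cite{Hil} equals $(1-r)/2+r/\sqrt2$. The following table compares it with the exact gain from Theorem~\ref{thm:formula}.
\begin{center}
\begin{tabular}{l|l|l}
$r$ & Exact gain $\gamma_2$ & Bound from \cite{Hil}\\ \hline
$0$ & $\sqrt3/4\approx0.433$ & $0.500$\\
$1/2$ & $(10-\frac92\log3)^{-1/2}\approx0.445$ & $0.604$\\
$\to1$ & $1/2$ & $0.707$
\end{tabular}
\end{center}
Any bound that is obtained from the data by finitely many algebraic operations and suprema, with rational coefficients, is an algebraic number. No such refinement can reach the exact value for $r=1/2$.

\section{Conclusion}\label{sec:conclusion}

We have shown that none of the three gains of an LQO system admits an exact algebraic test like the bounded real lemma. The bounds $\gamma_4\le1$ and $\gamma_\infty\le1$ are undecidable for vector-valued outputs that are quadratic in the state, with one and two inputs, respectively. The same integral inequality makes the componentwise $L_q$-gain bound undecidable for linear systems with feedthrough, for all rational $q\in(1,\infty)\setminus\{2\}$. The gain $\gamma_2$ is not semialgebraic and is NP-hard, even for one input and one output. Gain analysis for these systems therefore has to rely on bounds, on approximation, or on additional structure.

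We have not determined whether $\gamma_2\le1$ is decidable. Also open here are the strict versions of the undecidable bounds, the case of one input together with one output, and Euclidean norms in Theorem~\ref{thm:lti}. The dimensions in our undecidability reductions are fixed but very large.

\begin{thebibliography}{99}

\bibitem{BasPR} S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BenGD} P.~Benner, P.~Goyal, and I.~Pontes Duff. Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs. \emph{IEEE Trans. Automat. Control}, 67(2):886--893, 2022.

\bibitem{BloT} V.~D.~Blondel and J.~N.~Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41:135--140, 2000.

\bibitem{CheHBW} V.~Chellaboina, W.~M.~Haddad, D.~S.~Bernstein, and D.~A.~Wilson. Induced convolution operator norms of linear dynamical systems. \emph{Math. Control Signals Systems}, 13:216--239, 2000.

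\bibitem{Ebi} Y.~Ebihara, N.~Sebe, H.~Waki, D.~Peaucelle, S.~Tarbouriech, V.~Magron, and T.~Hagiwara. Induced norm analysis of linear systems for nonnegative input signals. arXiv:2402.01288, 2024.

\bibitem{GraCB} D.~S.~Gra\c{c}a, M.~L.~Campagnolo, and J.~Buescu. Computability with polynomial differential equations. \emph{Adv. in Appl. Math.}, 40:330--349, 2008.

\bibitem{HatN} H.~Hatami and S.~Norine. Undecidability of linear inequalities in graph homomorphism densities. \emph{J. Amer. Math. Soc.}, 24:547--565, 2011.

\bibitem{HenO} J.~M.~Hendrickx and A.~Olshevsky. Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$. \emph{SIAM J. Matrix Anal. Appl.}, 31:2802--2812, 2010.

\bibitem{HilL} C.~J.~Hillar and L.-H.~Lim. Most tensor problems are NP-hard. \emph{J. ACM}, 60(6), Art.~45, 2013.

\bibitem{Hil} B.~Hillebrecht. $L_2$-$L_2$-gain bounds for quadratic output systems. arXiv:2607.00552, 2026.

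\bibitem{Lac} M.~Laczkovich. The removal of $\pi$ from some undecidable problems involving elementary functions. \emph{Proc. Amer. Math. Soc.}, 131:2235--2240, 2003.

\bibitem{Mat} Yu.~V.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{MotS} T.~S.~Motzkin and E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 17:533--540, 1965.

\bibitem{Nat} M.~B.~Nathanson. \emph{Additive Number Theory: The Classical Bases}. Springer, 1996.

\bibitem{QuaRY} A.~Quadrat, F.~Rouillier, and G.~Younes. Exact decisions and certified values in $L_\infty$-norm computation from state-space representations. arXiv:2611.15258, 2026.

\bibitem{Ran} A.~Rantzer. Scalable control of positive systems. \emph{Eur. J. Control}, 24:72--80, 2015.

\bibitem{ReiGPG} S.~Reiter, I.~V.~Gosea, I.~Pontes Duff, and S.~Gugercin. $\mathcal H_2$-optimal model reduction of linear quadratic-output systems by multivariate rational interpolation. \emph{SIAM J. Matrix Anal. Appl.}, 47(3):1679--1714, 2026.

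\bibitem{Ric} D.~Richardson. Some undecidable problems involving elementary functions of a real variable. \emph{J. Symbolic Logic}, 33:514--520, 1968.

\bibitem{Nag} B.~Sz.-Nagy. \"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung. \emph{Acta Sci. Math. (Szeged)}, 10:64--74, 1941.

\bibitem{War} J.~Warga. \emph{Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

\bibitem{Wil} J.~C.~Willems. Dissipative dynamical systems. Part I: General theory. \emph{Arch. Rational Mech. Anal.}, 45:321--351, 1972.

\bibitem{ZhoDG} K.~Zhou, J.~C.~Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice-Hall, 1996.

\end{thebibliography}

\appendix
\section{Proofs of Lemmas \ref{lem:span} and \ref{lem:wells}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Suppose that a linear functional annihilates all pairs $T_j|\ell|^q$. Let $\ell'$ be the gradient of $\ell$ in $(\eta,v)$. For all $\ell$ with $\ell(P_\pm)>0$, the binomial series gives
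\[
\sum_\pm\ell(P_\pm)^q\sum_{d=0}^j\binom qd\ell(P_\pm)^{-d}H_{\pm,d}(\ell')=0 .
\]
Here $H_{\pm,d}$ are forms of degree $d$, and they all vanish only if the functional does. As $q$ is not an integer, $(\ell(P_+)/\ell(P_-))^q$ is not a rational function of $\ell$. Hence both inner sums vanish identically. For each sign, $\ell(P_\pm)$ and $\ell'$ are independent variables, and $\binom qd\ne0$. So every $H_{\pm,d}$ is zero, which proves the first claim.

For rational $a_\pm$, the quantities $\ell(P_+)$, $\ell(P_-)$, and $\nabla_\eta\ell$ are rational coordinates on the space of forms. The rational numbers $t$ with rational $|t|^q$ are dense in $\R$, so the admissible forms are dense. By continuity their pairs span over $\R$. Being rational, they span the rational pairs over $\Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wells}]
We first work with real data. The function $|1+v|^q-qv$ is at least $1$ and grows like $|v|^q$. So there is $t\in(0,\frac12)$ such that $\varphi(v)=|1+v|^q-t|v|^q$ satisfies $\varphi(v)\ge\frac12+qv$ for all $v$. The function $\varphi$ is $C^1$ and superlinear. Its second derivative, where defined, is negative on the bounded interval
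\[
\{v:|v|<t^{1/(2-q)}|1+v|\}\ni0
\]
and positive outside its closure. Hence an affine function $w_0+c_0v$ touches $\varphi$ from below at exactly two points $a_-<0<a_+$, and both lie outside that closure. The lower bound on $\varphi$ at these two points gives $w_0\ge\frac12$. The tangent at $v=-1$ has the value $t(q-1)<\frac12$ at zero, so $a_-\ne-1$. With $\Psi^0=w_0|\xi|^q+t|v|^q$, property (a) holds, and $h$ is analytic near $(1,a_\pm)$ with $\partial_v^2h(1,a_\pm)>0$.

By Lemma~\ref{lem:span} with $n=0$, there are four forms, nonzero at $P_\pm$, whose pairs $T_1|\ell|^q$ are linearly independent. Add them to $\Psi^0$ with small positive weights. The two nondegenerate local minima of $h(1,\cdot)$ persist. The gradients of their values with respect to $(w_0,c_0)$ are $-(1,a_\pm)$, which are linearly independent. By the implicit function theorem, a small change of $(w_0,c_0)$ makes both values zero again. We denote the new minimizers by $a_\pm$.

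Finally, perturb $a_\pm$, $c_0$, the six forms, and the two original weights to rational data, such that these forms and $\xi+v$ are admissible. Recompute the four added weights from the four linear equations $h(1,a_\pm)=\partial_vh(1,a_\pm)=0$. The solution is rational, and it is positive if the perturbation is small. Properties (b) and (c) now hold. All changes of $h$ are uniformly small on the unit circle and $C^2$-small near its zeros, so (a) is preserved.
\end{proof}

\end{document}
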